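\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TE}{\mathcal{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\CR}{\mathcal{C}([0,T];\mathbb{R}^d)}
\newcommand{\OX}{\overline{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[A short proof of the mean-field limit for CBO]{A short proof of the mean-field limit for consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Huang and Qiu that the empirical measures of consensus-based optimization (CBO) converge to the unique weak solution of the mean-field CBO equation. It rests on one elementary inequality, which bounds the error in the consensus point by the error in the average of a single Lipschitz function. The classical coupling argument then applies directly, without compactness, stopping times, exceptional events or moment bounds uniform in the number $N$ of particles. The proof needs two initial moments instead of four and gives a mean-square error of order $1/N$. It also covers particle swarm optimization (PSO).
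\end{abstract}
\maketitle

{\small {\bf Keywords:} Consensus-based optimization, particle swarm optimization, mean-field limit, synchronous coupling.}

\section{Introduction}

Consider the problem of finding a global minimizer of a cost function $\TE:\RR^d\to\RR$ that need not be convex or smooth. Consensus-based optimization (CBO), introduced in \cite{PTTM,CCTT}, is a derivative-free method for this problem. In the version with componentwise noise \cite{CJLZ}, $N$ particles move according to the stochastic differential equations (SDEs)
\begin{equation}\label{particle}
dX_t^{i,N}=-\lambda\big(X_t^{i,N}-X_\alpha(\mu_t^N)\big)dt+\sigma D\big(X_t^{i,N}-X_\alpha(\mu_t^N)\big)dB_t^i,\qquad \mu_t^N=\frac1N\sum_{i=1}^N\delta_{X_t^{i,N}}.
\end{equation}
Here $\lambda,\sigma,\alpha>0$, the $B^i$ are independent Brownian motions in $\RR^d$, and $D(x)=\operatorname{diag}(x_1,\dots,x_d)$. With the notation $\la\phi,\nu\ra=\int\phi\,d\nu$, the consensus point of a probability measure $\nu$ is
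\[
X_\alpha(\nu)=\frac{\la xe^{-\alpha\TE},\nu\ra}{\la e^{-\alpha\TE},\nu\ra},
\]
an average that favors the points of low cost. The method is usually analyzed through its large particle limit, the McKean process
\begin{equation}\label{McKean}
d\OX_t=-\lambda\big(\OX_t-X_\alpha(\mu_t)\big)dt+\sigma D\big(\OX_t-X_\alpha(\mu_t)\big)dB_t,\qquad \mu_t=\mc L(\OX_t),
\end{equation}
where $\mc L$ denotes the law. The corresponding partial differential equation (PDE) is
\begin{equation}\label{PDE}
\partial_t\mu_t=\frac{\sigma^2}{2}\sum_{k=1}^d\partial_{x_k}^2\big((x-X_\alpha(\mu_t))_k^2\,\mu_t\big)+\lambda\nabla\cdot\big((x-X_\alpha(\mu_t))\mu_t\big).
\end{equation}

The map $X_\alpha$ is not globally Lipschitz, so the classical theorem of McKean and Sznitman \cite{Sznitman} does not cover this limit. Huang and Qiu \cite[Theorem 3.3]{HQ} established it for initial laws with four moments. Their proof goes through uniform moment bounds, the Aldous criterion, the theorems of Prokhorov and Skorokhod, and a passage to the limit in the weak form of \eqref{PDE}. It also uses the well-posedness of \eqref{McKean} from \cite{CCTT}. The same route is followed in \cite{KWZ}. Coupling proofs were later given on an event where the empirical moments stay bounded \cite{FKR} and, for a variant of CBO, by means of stopping times \cite{KST}.

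The closest work to ours, and the simplest earlier proof of convergence that we know, is that of Gerber, Hoffmann and Vaes \cite{GHV}. They show that $X_\alpha$ satisfies a Wasserstein--Lipschitz estimate as soon as \emph{one} of the two measures obeys a moment bound, and they take that measure to be the empirical measure of $N$ independent copies of \eqref{McKean}. Since it is random, three further ingredients are needed \cite[Lemmas 2.5, 3.5 and 3.7]{GHV}: a bound on the probability that its moments are large, higher moment bounds for \eqref{particle}, uniform in $N$, to control that event, and an estimate for ratios of empirical means based on \cite{DL}. The resulting mean-square error is $O(N^{-1/2})$ with four initial moments and $O(N^{-1})$ with six \cite[Remark 2.7]{GHV}. This scheme is also used in the more recent works \cite{HK,Haug}. For estimates uniform in time, which we do not address, see \cite{HK,GHKV}.

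The purpose of this paper is to show that all three ingredients can be dropped. We exhibit a globally Lipschitz function $g:\RR^d\to\RR^{d+2}$ such that
\begin{equation}\label{idea}
|X_\alpha(\nu)-X_\alpha(\mu)|\le C\,|\la g,\nu-\mu\ra|,
\end{equation}
where $C$ depends on the second moment of $\mu$ and not at all on $\nu$. The components of $g$ are the two integrands that define $X_\alpha$ and one extra function, $|x|$, which takes care of the measures $\nu$ for which the denominator is small. Since $\la g,\nu-\mu\ra$ is linear in the measures, we can compare $\mu_t^N$ directly with the deterministic law $\mu_t$. The constant in \eqref{idea} is then deterministic, and the sampling error is the variance of a mean of independent variables. The same inequality solves \eqref{McKean} by Picard iteration, without the Leray--Schauder theorem used in \cite{CCTT,GHV} or the truncation used in \cite{Baldi}.

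Several parts of the argument are borrowed. The coupling is that of \cite{Sznitman}, and the fixed point map on consensus paths is that of \cite{CCTT}. The idea of an estimate that restricts only one measure is due to \cite{GHV}, where the growth bound in Lemma \ref{lemg} also appears (see \cite[Lemma 3.3]{CCTT} for a version with second moments). The identity \eqref{ratio} is standard in importance sampling; see e.g. \cite{APSS}. What is new, to our knowledge, is the inequality \eqref{idea} and its use at the mean-field law. No result on CBO is assumed below.

We keep the hypotheses of \cite{HQ} on the cost function.

\begin{assum}\label{asum}
The infimum $\underline\TE$ of $\TE$ is finite, and there are constants $L,C_u,C_l,M>0$ with
\begin{itemize}
\item[(1)] $|\TE(x)-\TE(y)|\le L(|x|+|y|)|x-y|$ for $x,y\in\RR^d$;
\item[(2)] $\TE(x)-\underline\TE\le C_u(1+|x|^2)$ for $x\in\RR^d$;
\item[(3)] $\TE(x)-\underline\TE\ge C_l|x|^2$ for $|x|\ge M$.
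\end{itemize}
\end{assum}

Section 2 proves \eqref{idea}; see Proposition \ref{propkey}. Section 3 deduces the mean-field limit; see Theorem \ref{thmmean}. Section 4 treats particle swarm optimization. The Appendix proves uniqueness for a linear Fokker--Planck equation, which is needed only to show that the limiting PDEs have no other weak solutions.

\section{Stability of the consensus point}

Assumption \ref{asum} is in force from now on. Adding a constant to $\TE$ does not change $X_\alpha$, so we take $\underline\TE=0$ and put
\[
w(x):=e^{-\alpha\TE(x)}\in(0,1],\qquad g(x):=\big(xw(x),\,w(x),\,|x|\big)\in\RR^{d+2}.
\]
We write $\mc P_p(\RR^d)$ for the set of probability measures with finite $p$-th moment.

\begin{lem}\label{lemg}
\begin{enumerate}
\item The functions $w$ and $xw$ are bounded, and $g$ is globally Lipschitz. In particular, $X_\alpha$ is continuous under weak convergence of probability measures.
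\item There is $c>0$ such that $|X_\alpha(\nu)|\le c\,\la 1+|x|,\nu\ra$ for all $\nu\in\mc P_1(\RR^d)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Assumption \ref{asum}(1), $\TE$ is locally Lipschitz with $|\nabla\TE(x)|\le2L|x|$ a.e. Hence $w$ and $xw$ are locally Lipschitz, and they and their gradients are bounded a.e. by a multiple of $(1+|x|^2)w(x)$. This function is bounded by Assumption \ref{asum}(3), which proves the first assertion.

Let $h:=\sqrt{1+\TE}$. By Assumption \ref{asum}(2)--(3), $|x|\le c_1h(x)$ and $h(x)\le c_2(1+|x|)$ for some constants $c_1,c_2$. Since $h$ increases and $w$ decreases with $\TE$, we have $(h(x)-h(y))(w(x)-w(y))\le0$. Integrating against $\nu(dx)\nu(dy)$ gives Chebyshev's inequality $\la hw,\nu\ra\le\la h,\nu\ra\la w,\nu\ra$. Therefore
\[
|X_\alpha(\nu)|\le c_1\frac{\la hw,\nu\ra}{\la w,\nu\ra}\le c_1\la h,\nu\ra\le c_1c_2\la1+|x|,\nu\ra.\qedhere
\]
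\end{proof}

\begin{proposition}\label{propkey}
For each $R>0$ there is a constant $C_R$ such that, for every $\mu\in\mc P_2(\RR^d)$ with $\la|x|^2,\mu\ra\le R$ and every $\nu\in\mc P_1(\RR^d)$,
\begin{equation}\label{key}
|X_\alpha(\nu)-X_\alpha(\mu)|\le C_R\,|\la g,\nu-\mu\ra|.
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta:=|\la g,\nu-\mu\ra|$. By the definition of $X_\alpha$,
\begin{equation}\label{ratio}
\la w,\mu\ra\big(X_\alpha(\nu)-X_\alpha(\mu)\big)=\la xw,\nu-\mu\ra-X_\alpha(\nu)\,\la w,\nu-\mu\ra.
\end{equation}
The three components of $g$, together with $0<w\le1$ and Lemma \ref{lemg}(2), give in turn
\[
|\la xw,\nu-\mu\ra|\le\delta,\qquad|\la w,\nu-\mu\ra|\le\min\{1,\delta\},\qquad|X_\alpha(\nu)|\le c\,(1+\sqrt R+\delta).
\]
Since $\delta\min\{1,\delta\}\le\delta$, the right-hand side of \eqref{ratio} has norm at most $(1+2c+c\sqrt R)\,\delta$. On the left-hand side, Jensen's inequality gives $\la w,\mu\ra\ge e^{-\alpha\la\TE,\mu\ra}\ge e^{-\alpha C_u(1+R)}$.
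\end{proof}

\section{Identification of the limit measure via coupling}

Fix $T>0$ and $\mu_0\in\mc P_2(\RR^d)$. We work on a filtered probability space carrying Brownian motions $B^1,B^2,\dots$ and initial data $\xi^1,\xi^2,\dots$ of law $\mu_0$, all independent. The letter $C$ denotes constants that do not depend on $N$ or on $t\in[0,T]$. Let $\mc S$ be the space of continuous adapted processes $Y$ with $\EE\sup_{t\le T}|Y_t|^2<\infty$.

By Lemma \ref{lemg}, the coefficients of \eqref{particle} are locally Lipschitz and of linear growth on $\RR^{Nd}$. Such an SDE, with square integrable initial data, has a unique strong solution, and this solution lies in $\mc S$ \cite[Chapter 2]{Mao}. Its law does not depend on the probability space, so we may take $X_0^{i,N}=\xi^i$.

For a path $b\in\CR$ and probability measures $(\nu_t)_{t\in[0,T]}$, consider the linear equation
\begin{equation}\label{linweak}
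\la\varphi,\nu_t\ra=\la\varphi,\mu_0\ra+\int_0^t\Big\la-\lambda(x-b_s)\cdot\nabla\varphi+\frac{\sigma^2}{2}\sum_{k=1}^d(x-b_s)_k^2\,\partial_{x_k}^2\varphi,\ \nu_s\Big\ra ds,
\end{equation}
required to hold for all $\varphi\in\mc C_c^2(\RR^d)$ and $t\in[0,T]$. The notion of solution in \cite{HQ} is the following.

\begin{definition}\label{defweak}
A family $(\nu_t)_{t\in[0,T]}$ in $\mc P_2(\RR^d)$ is a weak solution to PDE \eqref{PDE} with initial datum $\mu_0$ if
\begin{itemize}
\item[(i)] it is weakly continuous, that is, $t\mapsto\la\phi,\nu_t\ra$ is continuous for each $\phi\in\mc C_b(\RR^d)$;
\item[(ii)] it satisfies \eqref{linweak} with $b_t=X_\alpha(\nu_t)$.
\end{itemize}
\end{definition}

Both \eqref{particle} and \eqref{McKean} become linear once the consensus point is prescribed. For $b\in\mc S$, let $Y^i[b]\in\mc S$ be the unique solution of the linear SDE
\begin{equation}\label{linSDE}
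dY_t=-\lambda(Y_t-b_t)dt+\sigma D(Y_t-b_t)dB_t^i,\qquad Y_0=\xi^i.
\end{equation}
If $b$ is deterministic, the processes $Y^i[b]$ are i.i.d. Their time marginals are then weakly continuous and, by It\^o's formula, satisfy \eqref{linweak}.

\begin{lem}\label{lemlin}
There is a constant $C$ such that, for all $b,b'\in\mc S$, $i\ge1$ and $t\in[0,T]$,
\begin{align}
\EE\sup_{s\le t}|Y_s^i[b]|^2&\le C\Big(1+\int_0^t\EE|b_s|^2ds\Big),\label{lin1}\\
\EE\sup_{s\le t}|Y_s^i[b]-Y_s^i[b']|^2&\le C\int_0^t\EE|b_s-b_s'|^2ds.\label{lin2}
\end{align}
\end{lem}

\begin{proof}
For $Y=Y^i[b]$, the inequalities of Cauchy--Schwarz and Doob and It\^o's isometry give
\[
\EE\sup_{s\le t}|Y_s|^2\le3\,\EE|Y_0|^2+C\int_0^t\EE\big[|Y_s|^2+|b_s|^2\big]ds,
\]
and Gronwall's inequality yields \eqref{lin1}. The difference $Y^i[b]-Y^i[b']$ solves the same equation with $b-b'$ in place of $b$ and with initial value $0$, so the same estimate yields \eqref{lin2}.
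\end{proof}

We now construct the McKean process. By Lemma \ref{lemg}(1), the formula
\[
\Phi(b)_t:=X_\alpha\big(\mc L(Y_t^1[b])\big)
\]
defines a map $\Phi$ from $\CR$ to itself.

\begin{proposition}\label{propfix}
The map $\Phi$ has exactly one fixed point $\bar b$. Consequently, the processes $\OX^i:=Y^i[\bar b]$ are i.i.d. solutions of \eqref{McKean}.
\end{proposition}

\begin{proof}
By Lemma \ref{lemg}(2) and \eqref{lin1}, there is $K>0$ with $|\Phi(b)_t|^2\le K(1+\int_0^t|b_s|^2ds)$ for all $b$. Hence $\Phi$ maps the closed bounded set $\mc K:=\{b:|b_t|^2\le Ke^{Kt}\text{ for all }t\}$ into itself.

If $b,b'$ range over any bounded subset of $\CR$, then \eqref{lin1} allows us to use \eqref{key} with a fixed $R$. Since $g$ is Lipschitz, \eqref{lin2} gives
\begin{equation}\label{contr}
|\Phi(b)_t-\Phi(b')_t|^2\le C_R^2\,\EE\big|g(Y_t^1[b])-g(Y_t^1[b'])\big|^2\le C\int_0^t|b_s-b_s'|^2ds.
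\end{equation}
On $\mc K$, iteration yields $\|\Phi^n(b)-\Phi^n(b')\|_\infty^2\le\frac{(CT)^n}{n!}\|b-b'\|_\infty^2$, so the iterates $\Phi^n(0)$ converge to a fixed point. Any two fixed points in $\CR$ coincide, by \eqref{contr} and Gronwall's inequality.
\end{proof}

Since $\mc P_4(\RR^d)\subset\mc P_2(\RR^d)$, the next statement contains \cite[Theorem 3.3]{HQ}.

\begin{thm}\label{thmmean}
Suppose that Assumption \ref{asum} holds and that $\mu_0\in\mc P_2(\RR^d)$. Then
\begin{equation}\label{rate}
\max_{i\le N}\EE\sup_{t\le T}|X_t^{i,N}-\OX_t^i|^2\le\frac CN\qquad\text{for all }N\ge1.
\end{equation}
The empirical measures $\mu^N=\frac1N\sum_{i=1}^N\delta_{X^{i,N}}$ converge in $\mc P(\CR)$, in probability and hence in law, to the deterministic measure $\mu:=\mc L(\OX^1)$. The time marginals $(\mu_t)_{t\in[0,T]}$ form the unique weak solution to PDE \eqref{PDE} with initial datum $\mu_0$.
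\end{thm}

\begin{proof}
$\bullet$ \textit{Step 1: The coupling estimate.} Let
\[
e(t):=\max_{i\le N}\EE\sup_{s\le t}|X_s^{i,N}-\OX_s^i|^2,\qquad R:=1+\sup_{t\le T}\la|x|^2,\mu_t\ra.
\]
Both are finite because the processes lie in $\mc S$. Let $\ell$ be the Lipschitz constant of $g$, and write
\[
\la g,\mu_t^N-\mu_t\ra=\frac1N\sum_{i=1}^N\big(g(X_t^{i,N})-g(\OX_t^i)\big)+\frac1N\sum_{i=1}^N\big(g(\OX_t^i)-\EE g(\OX_t^i)\big).
\]
The first average has second moment at most $\ell^2e(t)$. The second is an average of centered i.i.d. vectors, so its second moment is at most $\frac1N\EE|g(\OX_t^1)-g(0)|^2\le\ell^2R/N$.

The process $b_t^N:=X_\alpha(\mu_t^N)$ lies in $\mc S$ by Lemma \ref{lemg}, and $X^{i,N}=Y^i[b^N]$. Likewise $\OX^i=Y^i[\bar b]$ with $\bar b_t=X_\alpha(\mu_t)$. We apply \eqref{lin2}, and then \eqref{key} to each realization of $\mu_s^N$:
\[
e(t)\le C\int_0^t\EE|X_\alpha(\mu_s^N)-X_\alpha(\mu_s)|^2ds\le C\int_0^t\EE|\la g,\mu_s^N-\mu_s\ra|^2ds\le C\int_0^t\Big(e(s)+\frac1N\Big)ds.
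\]
Gronwall's inequality gives \eqref{rate}.

$\bullet$ \textit{Step 2: The empirical measures.} On a separable metric space, weak convergence is metrized by $d_{BL}(\nu,\nu'):=\sup\{|\la\phi,\nu-\nu'\ra|:\|\phi\|_\infty+\operatorname{Lip}(\phi)\le1\}$, and the empirical measures of an i.i.d. sequence converge weakly to the common law almost surely \cite[Theorems 11.3.3 and 11.4.1]{Dudley}. On $\CR$ we have
\[
d_{BL}(\mu^N,\mu)\le\frac1N\sum_{i=1}^N\sup_{t\le T}|X_t^{i,N}-\OX_t^i|+d_{BL}\Big(\frac1N\sum_{i=1}^N\delta_{\OX^i},\,\mu\Big).
\]
The first term tends to zero in $L^2$ by \eqref{rate}, and the second tends to zero almost surely.

$\bullet$ \textit{Step 3: The PDE.} The laws $\mu_t=\mc L(Y_t^1[\bar b])$ lie in $\mc P_2(\RR^d)$, are weakly continuous, and satisfy \eqref{linweak} with $b_t=\bar b_t=X_\alpha(\mu_t)$. They therefore form a weak solution. Lemma \ref{lemuni} below shows that there is no other.
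\end{proof}

\begin{lem}\label{lemuni}
If a family of probability measures $(\nu_t)_{t\in[0,T]}$ satisfies (i) and (ii) of Definition \ref{defweak}, then $\nu_t=\mu_t$ for all $t$.
\end{lem}

\begin{proof}
The path $b_t:=X_\alpha(\nu_t)$ is continuous by Lemma \ref{lemg}(1). Both $\nu_t$ and $\mc L(Y_t^1[b])$ are weakly continuous solutions of the linear equation \eqref{linweak}, so they coincide by Theorem \ref{thmapp} in the Appendix. Hence $\Phi(b)=b$. Proposition \ref{propfix} gives $b=\bar b$, and so $\nu_t=\mc L(Y_t^1[\bar b])=\mu_t$.
\end{proof}

Since $\OX^1\in\mc S$, dominated convergence shows that $t\mapsto\mu_t$ is also continuous in the $2$-Wasserstein distance. The theorem is therefore unchanged if this stronger continuity is required in Definition \ref{defweak}.

\section{Mean-field limit for the particle swarm model}

The PSO model of Grassi and Pareschi \cite{GP} gives each particle a velocity. With inertia $m>0$ and friction $\gamma\ge0$, it reads
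\begin{equation}\label{PSO}
\begin{cases}
dX_t^{i,N}=V_t^{i,N}dt,\\
m\,dV_t^{i,N}=-\gamma V_t^{i,N}dt+\lambda\big(X_\alpha(\rho_t^N)-X_t^{i,N}\big)dt+\sigma D\big(X_\alpha(\rho_t^N)-X_t^{i,N}\big)dB_t^i,
\end{cases}
\end{equation}
where $\rho_t^N$ is the empirical measure of the positions. Its mean-field limit was obtained by compactness in \cite[Section 4]{HQ}, and a coupling estimate that holds with high probability is given in \cite{HQR}. The limiting equation is\footnote{The sign of the term with $\lambda$ is the one that It\^o's formula gives for \eqref{PSO}. The arXiv text of \cite{HQ} prints the opposite sign.}
\begin{equation}\label{PSOeq}
\partial_tf_t+v\cdot\nabla_xf_t=\nabla_v\cdot\Big(\frac\gamma mvf_t+\frac\lambda m\big(x-X_\alpha(\rho_t)\big)f_t+\frac{\sigma^2}{2m^2}D\big(x-X_\alpha(\rho_t)\big)^2\nabla_vf_t\Big),
\end{equation}
where $\rho_t$ is the position marginal of $f_t$. Weak solutions are defined as in Definition \ref{defweak}, with test functions in $\mc C_c^2(\RR^{2d})$.

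\begin{thm}
Suppose that Assumption \ref{asum} holds, and start \eqref{PSO} from i.i.d. data of law $f_0\in\mc P_2(\RR^{2d})$. Then $f^N=\frac1N\sum_{i=1}^N\delta_{(X^{i,N},V^{i,N})}$ converges in probability in $\mc P(\mc C([0,T];\RR^{2d}))$ to a deterministic measure, whose time marginals form the unique weak solution to PDE \eqref{PSOeq} with initial datum $f_0$. The analogue of \eqref{rate} holds for positions and velocities.
\end{thm}

\begin{proof}
Let $Y^i[b]$ now be the $\RR^{2d}$-valued solution of \eqref{PSO} with $b_t$ in place of $X_\alpha(\rho_t^N)$. The coefficients are again linear in $(Y,b)$, so Lemma \ref{lemlin} holds with the same proof. Extend $g$ to $\RR^{2d}$ by $g(x,v):=g(x)$, and extend $X_\alpha$ to measures on $\RR^{2d}$ through the position marginal. Lemma \ref{lemg} and Proposition \ref{propkey} remain true because $|x|\le|(x,v)|$. Finally, Theorem \ref{thmapp} applies with $n=2d$ and
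\[
a_t^0(x,v)=\Big(v,\,-\frac\gamma mv+\frac\lambda m(b_t-x)\Big),\qquad a_t^k(x,v)=\Big(0,\,\frac\sigma m(b_t-x)_k\,e_k\Big),
\]
where $e_1,\dots,e_d$ is the standard basis of $\RR^d$. Apart from It\^o's formula, these four results are all that Section 3 uses about the model, so its proofs apply unchanged.
\end{proof}

\section*{Appendix}
\setcounter{thm}{0}\renewcommand{\thethm}{A.\arabic{thm}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

Like the sketch in \cite[Appendix]{HQ}, the proof below is a duality argument. We compose the test function with a random affine map, namely the stochastic flow written in reversed time (cf. the backward calculus for flows in \cite{Kunita}). This keeps the support compact, so no cutoff and no regularity theory for the backward equation are needed.

For $k=0,\dots,d$, let $a_t^k(y)=A_ky+\beta_t^k$, with $A_k\in\RR^{n\times n}$ and $\beta^k\in\mc C([0,T];\RR^n)$, and put
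\[
\mc A_t\varphi:=a_t^0\cdot\nabla\varphi+\frac12\sum_{k=1}^da_t^k\cdot(\nabla^2\varphi)\,a_t^k.
\]
Equation \eqref{linweak} is the case $n=d$, $a_t^0(x)=-\lambda(x-b_t)$ and $a_t^k(x)=\sigma(x-b_t)_k\,e_k$ of the following.

\begin{thm}\label{thmapp}
A weakly continuous family $(\nu_t)_{t\in[0,T]}$ of probability measures on $\RR^n$ that satisfies
\begin{equation}\label{LPDE}
\la\varphi,\nu_t\ra=\la\varphi,\nu_0\ra+\int_0^t\la\mc A_s\varphi,\nu_s\ra ds\qquad\text{for all }\varphi\in\mc C_c^2(\RR^n),\ t\in[0,T],
\end{equation}
is determined by $\nu_0$.
\end{thm}

\begin{proof}
Fix $t\in(0,T]$ and $\psi\in\mc C_c^2(\RR^n)$. Let $W^1,\dots,W^d$ be independent real Brownian motions and put $W_r^0:=r$. For $r\in[0,t]$ define $\varphi_r(y):=\psi(G_ry+H_r)$, where
\[
dG_r=\sum_{k=0}^dG_rA_k\,dW_r^k,\quad G_0=I,\qquad dH_r=\sum_{k=0}^dG_r\beta_{t-r}^k\,dW_r^k,\quad H_0=0.
\]
We have $d(G_ry+H_r)=\sum_{k=0}^dG_ra_{t-r}^k(y)\,dW_r^k$. Hence It\^o's formula and the chain rule give, for each $y$,
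\begin{equation}\label{ito}
d\varphi_r(y)=\mc A_{t-r}\varphi_r(y)\,dr+\sum_{k=1}^da_{t-r}^k(y)\cdot\nabla\varphi_r(y)\,dW_r^k.
\end{equation}

The matrix $G_r$ is invertible: by It\^o's product rule, its inverse is the solution of the linear SDE $dJ_r=\sum_{k=1}^dA_k^2J_r\,dr-\sum_{k=0}^dA_kJ_r\,dW_r^k$, $J_0=I$. (For CBO, $G$ is simply a diagonal matrix of geometric Brownian motions.) By the standard moment bounds for linear SDEs, $\Theta:=1+\sup_{r\le t}(|G_r|+|G_r^{-1}|+|H_r|)$ has moments of all orders. The function $\varphi_r$ vanishes for $|y|>C\Theta^2$, and its first two derivatives are bounded by $C\Theta^2$. Thus $\varphi_r\in\mc C_c^2(\RR^n)$, and $|\mc A_s\varphi_r|$ and $|a_s^k\cdot\nabla\varphi_r|$ are at most $C\Theta^6$, uniformly in $r,s,y$. It follows that the stochastic integrals in \eqref{ito} have mean zero and, by dominated convergence, that
\[
q(r,s,y):=\EE[\mc A_s\varphi_r(y)]
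\]
is bounded and continuous on $[0,t]^2\times\RR^n$.

Put $F(r,s):=\EE\la\varphi_r,\nu_s\ra$. We take expectations in \eqref{ito}, and in \eqref{LPDE} tested with each realization of $\varphi_r$. With Fubini's theorem this gives, respectively,
\[
\partial_rF(r,s)=\la q(r,t-r,\cdot),\nu_s\ra,\qquad\partial_sF(r,s)=\la q(r,s,\cdot),\nu_s\ra.
\]
Both expressions are jointly continuous in $(r,s)$, because $q$ is bounded and continuous and $\nu$ is weakly continuous. So $F$ is $\mc C^1$, and its two partial derivatives agree on the line $r+s=t$. Hence $s\mapsto F(t-s,s)$ is constant, and
\[
\la\psi,\nu_t\ra=F(0,t)=F(t,0)=\EE\la\varphi_t,\nu_0\ra.
\]
The right-hand side depends on $\nu$ only through $\nu_0$. Since $\psi$ and $t$ were arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APSS} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, \emph{Importance sampling: intrinsic dimension and computational cost}, Statist. Sci. \textbf{32} (2017), 405--431.

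\bibitem{Baldi} A. Baldi, \emph{An alternative approach to well-posedness of McKean--Vlasov equations arising in consensus-based optimization}, arXiv:2512.19446.

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. \textbf{28} (2018), 1037--1066.

\bibitem{CJLZ} J. A. Carrillo, S. Jin, L. Li and Y. Zhu, \emph{A consensus-based global optimization method for high dimensional machine learning problems}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), S5.

\bibitem{DL} P. Doukhan and G. Lang, \emph{Evaluation for moments of a ratio with application to regression estimation}, Bernoulli \textbf{15} (2009), 1259--1286.

\bibitem{Dudley} R. M. Dudley, \emph{Real Analysis and Probability}, Cambridge University Press, 2002.

\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim. \textbf{34} (2024), 2973--3004.

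\bibitem{GHKV} N. Gerber, F. Hoffmann, D. Kim and U. Vaes, \emph{Uniform-in-time propagation of chaos for consensus-based optimization}, arXiv:2505.08669.

\bibitem{GHV} N. J. Gerber, F. Hoffmann and U. Vaes, \emph{Mean-field limits for consensus-based optimization and sampling}, arXiv:2312.07373 (numbering as in the version of April 2025).

\bibitem{GP} S. Grassi and L. Pareschi, \emph{From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit}, Math. Models Methods Appl. Sci. \textbf{31} (2021), 1625--1657.

\bibitem{Haug} K. Haug, \emph{Quantitative mean-field limits for recent variants of consensus-based optimization}, Master's thesis, Technical University of Munich, 2026, arXiv:2610.02901.

\bibitem{HK} H. Huang and H. Kouhkouh, \emph{Uniform-in-time mean-field limit estimate for the consensus-based optimization}, arXiv:2411.03986.

\bibitem{HQ} H. Huang and J. Qiu, \emph{On the mean-field limit for the consensus-based optimization}, Math. Methods Appl. Sci. \textbf{45} (2022), 7814--7831, arXiv:2105.12919.

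\bibitem{HQR} H. Huang, J. Qiu and K. Riedl, \emph{On the global convergence of particle swarm optimization methods}, arXiv:2201.12460.

\bibitem{KST} D. Kalise, A. Sharma and M. V. Tretyakov, \emph{Consensus-based optimization via jump-diffusion stochastic differential equations}, Math. Models Methods Appl. Sci. \textbf{33} (2023), 289--339.

\bibitem{KWZ} M. Ko{\ss}, S. Weissmann and J. Zech, \emph{On the mean field limit of consensus based methods}, arXiv:2409.03518.

\bibitem{Kunita} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{Mao} X. Mao, \emph{Stochastic Differential Equations and Applications}, 2nd ed., Horwood, 2007.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. \textbf{27} (2017), 183--204.

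\bibitem{Sznitman} A.-S. Sznitman, \emph{Topics in propagation of chaos}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX--1989, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\end{thebibliography}

\end{document}
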